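# The Sharp Hysteresis Gap of Hybrid Attitude Observers on SO(3) with Affine Error Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hybrid attitude observers obtain global asymptotic stability by switching among attitude error functions, and a hysteresis gap protects the switching from noise. This paper determines how large that gap can be when the error functions are affine in the attitude error matrix and the nominal mode is the complementary filter. Let $\lambda_1\ge\lambda_2\ge\lambda_3$, with $\lambda_2>0$, be the eigenvalues of the weighted matrix of reference directions. For bounded angular velocity, a globally asymptotically stable observer of this type, with finitely many modes and gap $\delta>0$, exists if and only if $\delta<\kappa(\lambda_2+\lambda_3)$. The universal constant $\kappa$ is given by an explicit variational formula and lies between $0.527$ and $0.529$. For distinct eigenvalues, $\Theta(\log(1/\varepsilon))$ modes are necessary and sufficient to come within relative error $\varepsilon$ of the threshold. The same constant governs the gap of affine families on $\mathsf{SO}(n)$ and on spheres.

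## I. Introduction

Attitude observers designed on the special orthogonal group avoid the singularities of local coordinates. The standard example is the complementary filter [1], which descends an error function built from direction measurements. The topology of the group prevents such a smooth design from being globally asymptotically stable [2].

Synergistic hybrid systems remove this obstruction. They carry several error functions, and switch when the current one exceeds the smallest by a hysteresis gap $\delta$. The gap measures tolerance to noise: if each function is evaluated with error below $\delta/2$, every switch lowers the true value.

The simplest error functions are affine in the rotation matrix, since their gradients are linear in the measurements. Mayhew and Teel [3] formed synergistic families from scaled, biased and translated trace functions. Lee [4] gave a three-mode family for two orthogonal directions, with any gap below half of the smaller weight. Wu, Kaufman and Lee [5] adapted it to estimation with arbitrary directions and a gyro bias, with gaps below $\lambda_2/2$. In a different direction, Berkane and Tayebi [6] optimized the gap over the warping axis of a particular non-affine family, and warped functions are used for observers in [7]. Each of these results concerns one construction. To our knowledge, the best gap over all affine families has not been determined.

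This paper determines it. We fix only the nominal error function, and allow any finite number of other affine modes, of any size, that do not undercut it at zero error. The supremum of the gap is then $\kappa(\lambda_2+\lambda_3)$, with $\kappa\approx0.528$, and no finite family attains it. Hence the range of gaps in [5] can be enlarged by the factor $2\kappa(1+\lambda_3/\lambda_2)$ and by no more. The factor exceeds two for nearly isotropic references. For $\lambda_3=0$, it shows that the design of [4] is not optimal, but cannot be improved by 6%. These bounds do not apply to non-affine error functions, and they do not concern convergence rates.

The main observation is that an affine error function is an average of its own critical values, with the weights of the Born rule of quantum mechanics. Maximizing the gap thereby becomes a stochastic shortest path problem, in which a state is steered to an orthogonal one by as few measurements as possible on average. Fu, Shi, Proutiere and James [8] posed that problem in quantum control and solved it numerically for finite sets of qubit measurements, obtaining values near $3.8$. This agrees with $2/\kappa\approx3.79$. Our proofs do not use their computation.

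Section II formulates the problem. Section III reviews the observer of [5], and shows that its stability condition is insufficient for some parameters with $\lambda_3>0$. Section IV presents the main results, and Section V gives two explicit designs. The proofs are in the Appendix.

## II. Problem Formulation

The attitude $R\in\mathsf{SO}(3)$ satisfies $\dot R=R\hat\Omega$, where $\hat xy=x\times y$. The angular velocity $\Omega$ is assumed to be bounded. The measurements are $\Omega_y=\Omega+\gamma$, with a constant bias $\gamma$, and $v_i^B=R^{\mathsf T}v_i^I$, with known fixed unit vectors $v_i^I$. For positive weights $k_i$, write
$$
K=\sum_i k_iv_i^I{v_i^I}^{\mathsf T}=U\,\mathrm{diag}(\lambda_1,\lambda_2,\lambda_3)\,U^{\mathsf T},\qquad U=[u_1,u_2,u_3]\in\mathsf{SO}(3),
$$
with $\lambda_1\ge\lambda_2\ge\lambda_3\ge0$. We assume $\lambda_2>0$, which means that the references are not all parallel.

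Let $\bar R,\bar\gamma$ be the estimates, and put $b_i=R^{\mathsf T}u_i$ and $\bar b_i=\bar R^{\mathsf T}u_i$. The vectors $b_i$ are available, because $\lambda_ib_i=\sum_jk_j(u_i^{\mathsf T}v_j^I)v_j^B$ and $b_3=b_1\times b_2$. The attitude error $Z=U^{\mathsf T}\bar RR^{\mathsf T}U$ has entries $Z_{ij}=\bar b_i^{\mathsf T}b_j$. The error function of the complementary filter is
$$
\Psi_0(Z)=\sum_i\lambda_i(1-Z_{ii}).\tag{1}
$$

An *admissible family* is a finite set of affine functions
$$
\Psi_m(Z)=c_m-\sum_{i,j}(A_m)_{ij}Z_{ij}
$$
that contains $\Psi_0$ and satisfies $\Psi_m(I)\ge0$ for all $m$. The last condition says that the nominal mode is minimal at zero error. Without it, $\Psi_0$ could go unused and the gap could be scaled at will.

Let $\rho=\min_m\Psi_m$. For $k_R,k_I,\delta>0$, the hybrid observer flows according to
$$
\dot{\bar R}=\bar R(\Omega_y-\bar\gamma+k_Re_H)^\wedge,\qquad 
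\dot{\bar\gamma}=-k_Ie_H,\qquad 
e_H=\sum_{i,j}(A_m)_{ij}\,b_j\times\bar b_i\tag{2}
$$
while $\Psi_m-\rho<\delta$. When $\Psi_m-\rho\ge\delta$, the mode jumps to one that attains $\rho$.

We call $\Psi_m-\rho$ the *excess* of mode $m$. The *gap* of the family is
$$
\Delta=\inf\{\Psi_m(Z)-\rho(Z)\;:\;Z\ne I\text{ is a critical point of }\Psi_m\},
$$
where $m$ ranges over all modes. We wish to make $\Delta$ as large as possible.

## III. Three-Mode Attitude Observer on SO(3)

### A. Stability Criterion

The following is the usual synergy argument [3], [5], in the form needed here.

**Proposition 1.** *Consider the observer (2) for an admissible family.*

- *If $\delta>\Delta$, it has an undesired equilibrium.*
- *If $\delta<\Delta$ and $\Psi_m(I)>\delta$ for all $m\ne0$, then $(Z,\bar\gamma,m)=(I,\gamma,0)$ is globally asymptotically stable, and each solution has finitely many jumps.*

*Proof.* See Appendix A.

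### B. Expelling Error Functions

In the present notation, the two expelling modes of [5] are
$$
\Psi_{\rm II}=\Psi_0+\lambda_2(\alpha-1+Z_{22}+\beta Z_{23}),\qquad
\Psi_{\rm III}=\Psi_0+\lambda_1(\alpha-1+Z_{11}+\beta Z_{13}).
$$
The conditions given there are $1<\alpha<2$, $|\beta|<\alpha-1$, and
$$
\delta<\lambda_2\min\{2-\alpha,\ \alpha-|\beta|-1\}.\tag{3}
$$
The right side is at most $\lambda_2/2$.

For $\lambda_3=0$ and $\lambda_1\ne\lambda_2$, this is the family of [4]. For $\lambda_3>0$, the critical points of the expelling modes move, and (3) need not suffice. Take $(\lambda_1,\lambda_2,\lambda_3)=(30,25,24)$, $\alpha=3/2$ and $\beta=7/25$. The rotation with
$$
Z_{11}=1,\qquad Z_{22}=Z_{33}=-24/25,\qquad Z_{23}=-Z_{32}=7/25
$$
maximizes both $Z_{11}$ and $7Z_{23}-24Z_{33}$, so it is critical for $\Psi_{\rm II}$. At this point $\Psi_{\rm II}-\Psi_0=-9.54$ and $\Psi_{\rm III}-\Psi_0=45$, and therefore $\Delta=0$. The constructions below cover such weights as well.

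## IV. Attitude Observers with the Largest Gap

### A. Error Variables

Let $q=(q_0,\dots,q_3)$ be a unit quaternion of $Z$, and let $\mathbf e_0,\dots,\mathbf e_3$ be the standard basis of $\mathbb R^4$. As in Davenport's method [9], the affine functions of $Z$ are exactly the quadratic forms in $q$, and their critical points are the unit eigenvectors. The sign of $q$ plays no role. In particular,
$$
\Psi_0=s_1q_1^2+s_2q_2^2+s_3q_3^2,\qquad s_i=2(\operatorname{tr}K-\lambda_i).
$$
Its lowest undesired critical value is $s_1=2(\lambda_2+\lambda_3)$.

We use the metric $d(Z,Z')=\arccos|q\cdot q'|\in[0,\pi/2]$, which is half of the rotation angle. By the spectral theorem, every affine function $\Psi$ has critical points $F_0,\dots,F_3$ such that, for all $Z$,
$$
\Psi(Z)=\sum_j\cos^2d(Z,F_j)\,\Psi(F_j),\qquad \sum_j\cos^2d(Z,F_j)=1.\tag{4}
$$

### B. Chains of Expelling Error Functions

We attach a chain of modes to an undesired critical point of $\Psi_0$. On the closed geodesic through that point and $I$, each new mode has a near and a far critical point. At the near one it is undercut by the nominal mode, and at the far one by the next mode of the chain.

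Fix $s>0$ and angles $a_0=0,a_1,a_2,\ldots\in[0,\pi/4]$ that equal a nonzero constant from some index $\ell$ on. Define
$$
\nu_k=1+s\sin^2a_k,\qquad 
\phi_k=1+\sin^2(a_k+a_{k+1})\,\nu_{k+1}+\cos^2(a_k+a_{k+1})\,\phi_{k+1},\tag{5}
$$
with $\phi_k$ constant for $k\ge\ell$.

Let $v\perp\mathbf e_0$ be a unit eigenvector of $\Psi_0$, with eigenvalue $s_v\ge s_1$. Put $p(x)=\cos x\,\mathbf e_0+\sin x\,v$ and $x_k=(-1)^ka_k$. Let $q_\perp$ be the component of $q$ normal to $\mathbf e_0$ and $v$. For a large constant $M$ and $k\ge1$, define
$$
\Psi_{v,k}(q)=\frac{s_v}{s}\Big[\nu_k\big(q\cdot p(x_k)\big)^2+\phi_k\big(q\cdot p(x_k+\tfrac\pi2)\big)^2\Big]+M\|q_\perp\|^2.\tag{6}
$$
These are at most $\ell+1$ functions, since $\Psi_{v,k+2}=\Psi_{v,k}$ for $k\ge\ell$. Each is at least $s_v/s$ everywhere.

If $\nu_k\ne\phi_k$, the critical points of $\Psi_{v,k}$ are of three kinds.

- At $p(x_k)$, it exceeds $\Psi_0$ by $s_v/s$.
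- At $p(x_k+\pi/2)$, it exceeds $\Psi_{v,k+1}$ by $s_v/s$, by (5).
- Where $q=q_\perp$, it exceeds $\Psi_0$ by at least $M-s_3$.

At the critical point $v$ of the nominal mode, (5) gives
$$
\Psi_0(v)-\Psi_{v,1}(v)=\frac{s_v}{s}(1+s-\phi_0).\tag{7}
$$
All of these differences are at least $s_1/s$ when $\phi_0\le s$. The design task is thus to find the smallest $s$ for which this is possible.

### C. The Sharp Gap

For a sequence $a_0,a_1,\ldots\in[0,\pi/4]$, let $P_0=1$ and $P_k=P_{k-1}\cos^2(a_{k-1}+a_k)$. Define
$$
\kappa=\sup\ \frac{2\sum_{k\ge1}(P_{k-1}-P_k)\cos^2a_k}{1+\sum_{k\ge0}P_k},\tag{8}
$$
where the supremum is over sequences with $a_0=0$ and $\sum_kP_k<\infty$.

**Proposition 2.** *The constant (8) satisfies $3.784\le2/\kappa\le3.792$, so that $0.527<\kappa<0.529$. There are absolute constants $c,C>0$ for which the following hold whenever $\lambda_2>0$.*

1. *Every admissible family with $N$ modes has $\Delta\le(\kappa-c^N)(\lambda_2+\lambda_3)$.*
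2. *For every $0<\delta<\kappa(\lambda_2+\lambda_3)$, some admissible family has $\Delta>\delta$ and $\Psi_m(I)>\delta$ for all $m\ne0$.*
3. *If $\lambda_1>\lambda_2>\lambda_3$ and $\delta=(\kappa-\varepsilon)(\lambda_2+\lambda_3)$ with $0<\varepsilon<\kappa$, that family can be chosen with at most $C\log(1/\varepsilon)$ modes.*

*Consequently, a globally asymptotically stable observer (2) with an admissible family and hysteresis gap $\delta$ exists if and only if $\delta<\kappa(\lambda_2+\lambda_3)$.*

*Proof.* See Appendix B.

By part 1, the number of modes in part 3 has the optimal order. The definitions of admissible family and gap carry over to other configuration manifolds, and on the following ones the constant is unchanged.

**Proposition 3.** *Parts 1 and 2 of Proposition 2 hold, with the same $\kappa$ and $c$, in these settings.*

- *On $\mathsf{SO}(n)$, $n\ge3$, take $\Psi_0$ as in (1), with $\lambda_1\ge\dots\ge\lambda_n\ge0$ and $\lambda_{n-1}>0$. Replace $\lambda_2+\lambda_3$ by $\lambda_{n-1}+\lambda_n$.*
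- *On the unit sphere $\mathsf S^n$, $n\ge1$, take a target $r$ in place of $I$ and $\Psi_0(x)=1-r\cdot x$. Replace $\lambda_2+\lambda_3$ by $1$.*

*Proof.* See Appendix C.

## V. Numerical Examples

Both designs assume $\lambda_1>\lambda_2>\lambda_3$.

### A. Four Modes

Choose $0<\beta<1/4$ such that no number $s_i(3/4\pm\beta)$ equals any $s_j$, and let
$$
\Psi_i=\Psi_0+s_i\big(\tfrac34q_0^2-\tfrac14q_i^2+2\beta q_0q_i\big),\qquad i=1,2,3.
$$
This applies the expelling idea of [4], [5] to each rotation axis.

The critical points of $\Psi_i$ are $(\mathbf e_0\pm\mathbf e_i)/\sqrt2$ and the vectors $\mathbf e_j$ with $j\ne0,i$. At the first two, $\Psi_i-\Psi_0=s_i(1/4\pm\beta)$. At $\mathbf e_j$, we have $\Psi_i=\Psi_0=\Psi_j+s_j/4$. Hence
$$
\Delta\ge(\tfrac12-2\beta)(\lambda_2+\lambda_3).
$$
For small $\beta$ this exceeds 94% of the supremum, although the expelling action is then weak.

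### B. Thirteen Modes

Table I solves (5) for $s=3.792$ and a sequence that we denote by $a^*$. Since $\phi_0<s$, one chain of four modes for each of $\mathbf e_1,\mathbf e_2,\mathbf e_3$ gives
$$
\Delta\ge s_1/3.792>0.5274\,(\lambda_2+\lambda_3).
$$
This is within 0.3% of the supremum.

**Table I.** The sequence $a^*$ at $s=3.792$, rounded to five decimals.

| $k$ | $\tan a_k^*$ | $\cos^2(a^*_k+a^*_{k+1})$ | $\nu_k$ | $\phi_k$ |
|---|---|---|---|---|
| 0 | 0 | 25/41 | – | 3.79147 |
| 1 | 4/5 | 289/1189 | 2.47980 | 2.99093 |
| 2 | 2/5 | 64/145 | 1.52303 | 3.44806 |
| ≥ 3 | 1/2 | 9/25 | 1.75840 | 3.32090 |

## VI. Conclusions

For affine error functions built around the complementary filter, the hysteresis gaps compatible with global asymptotic stability are exactly those below $\kappa(\lambda_2+\lambda_3)$. This is about 26.4% of the lowest undesired critical value of the nominal error function. For distinct eigenvalues, the threshold is approached exponentially fast in the number of modes, and no faster. With this switching rule and nominal mode, a larger gap requires non-affine error functions.

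## Appendix

### A. Proof for Proposition 1

Let $\tilde\gamma=\gamma-\bar\gamma$. During flows,
$$
\dot Z=Z\big(U^{\mathsf T}R(\tilde\gamma+k_Re_H)\big)^\wedge,\qquad 
\dot{\tilde\gamma}=k_Ie_H,\qquad 
\dot\Psi_m=-(\tilde\gamma+k_Re_H)\cdot e_H,
$$
and $e_H$ vanishes exactly at the critical points of $\Psi_m$. If $\delta>\Delta$, some undesired critical point has excess below $\delta$. With $\tilde\gamma=0$, it is an equilibrium.

Next, a global minimizer of $\rho$ is a critical point of some mode with zero excess. Therefore
$$
\Delta>0\quad\Longrightarrow\quad\rho(Z)>\rho(I)=0\ \text{ for all }Z\ne I.\tag{9}
$$

Assume the hypotheses of the second statement, and let $\mathcal V=\Psi_m+\|\tilde\gamma\|^2/(2k_I)\ge0$. During flows $\dot{\mathcal V}=-k_R\|e_H\|^2$, and each jump lowers $\mathcal V$ by at least $\delta$. So solutions are bounded and jump finitely often.

After the last jump, $\dot e_H$ is bounded, and Barbalat's lemma gives $e_H\to0$. The only critical point with excess at most $\delta$ is $I$ in mode $0$. Thus the final mode is $0$, and $Z\to I$. Since $\dot Z$ is Lipschitz in time, $\dot Z\to0$, which gives $\tilde\gamma\to0$.

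Near $I$, every other mode jumps at once to mode $0$. Stability then follows from the monotonicity of $\mathcal V$ and (9). ∎

### B. Proof for Proposition 2

Throughout, $H=2/\kappa$.

**a) A scalar value function.** For a sequence in $[0,\pi/4]$ with any first term $a_0$, define
$$
J_s(a_0,a_1,\ldots)=\sum_{k\ge1}\Big[P_{k-1}+(P_{k-1}-P_k)(1+s\sin^2a_k)\Big]\in[1,\infty].
$$
This is nondecreasing in $s$. Splitting off the first summand shows that the numbers in (5) are $\phi_k=J_s(a_k,a_{k+1},\ldots)$.

If $\sum P_k<\infty$, write the quotient in (8) as $2Q/T$, where $T=1+\sum P_k$. Then $Q\in[1/2,1]$ and
$$
J_s-s=Q\,(T/Q-s).\tag{10}
$$
By definition, $H$ is the infimum of $T/Q$ over sequences with $a_0=0$. Table I and (10) therefore give $H\le3.792$.

Let $\nu(b)=1+H\sin^2b$, and let $\Phi(a)$ be the infimum of $J_H$ over sequences starting at $a$. By (10), $\Phi(0)=H$. Splitting off the first summand again gives
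$$
\Phi(a)=\inf_{0\le b\le\pi/4}L(a,b),\qquad 
L(a,b)=1+\sin^2(a+b)\,\nu(b)+\cos^2(a+b)\,\Phi(b).\tag{11}
$$

We need two upper bounds on $\Phi$, in which $\nu_k,\phi_k$ are the entries of Table I. First,
$$
J_H(a,a_1^*,a_2^*,\ldots)\le1+\nu_1+(\phi_1-\nu_1)\cos^2(a+a_1^*)=\phi_0-(\phi_1-\nu_1)\sin a\,\sin(a+2a_1^*).
$$
Since $\sin(a+2a_1^*)\ge\frac{40}{41}\cos a$,
$$
\Phi(a)\le J_H(a,a_1^*,a_2^*,\ldots)\le3.7915-0.24\sin2a.\tag{12}
$$
Second, with $t=\tan a\in[0,1]$, the sequence $(a,a_2^*,a_3^*,\ldots)$ gives
$$
\Phi(a)\le1+\cos^2a\Big[1.524(1+t^2)+\tfrac{1.926}{29}(5-2t)^2\Big]\le1+3.65\cos^2a.\tag{13}
$$
The bracket is convex in $t$, so it suffices to check it at $t=0$ and $t=1$.

In particular, $1\le\Phi<4$. By (11), $\Phi$ is an infimum of uniformly Lipschitz functions. Hence $\Phi$ and $L$ are Lipschitz, and the infimum in (11) is attained.

**b) Construction.** Start at $a_0=0$, and choose $a_{k+1}$ to minimize $L(a_k,\cdot)$. Then
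$$
P_{k+1}\Phi(a_{k+1})\le P_k\big(\Phi(a_k)-1\big)\le\tfrac34P_k\Phi(a_k),
$$
so $P_j\le4(3/4)^j$. Stop at $a_j$ and append $a_1^*,a_2^*,\ldots$. By (12), the resulting sequence satisfies $\phi_0\le H+16(3/4)^j$ at $s=H$.

Form the chain (6), which has at most $j+4$ modes. If $\nu_k=\phi_k$ for one of them, raise that $\phi_k$ slightly in (6). This changes all excesses by an arbitrarily small amount.

Let $\delta<s_1/H=\kappa(\lambda_2+\lambda_3)$, and choose $j$ with
$$
\frac{s_1}{H}\big(1-16(3/4)^j\big)>\delta .
$$
By Section IV-B, every critical point of the new modes has excess above $\delta$, and these modes exceed $\delta$ at $I$. By (7), the nominal mode has excess above $\delta$ in a neighborhood of $v$.

The undesired critical set of $\Psi_0$ is compact, so finitely many such neighborhoods cover it. Adding modes never lowers an excess, so the union of the corresponding chains proves part 2. For distinct eigenvalues, three chains suffice and $j=O(\log(1/\varepsilon))$. This proves part 3.

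**c) Reduction of an arbitrary family to one variable.** Take an admissible family with $N$ modes and $\Delta>0$. Rescale all functions, including $\Psi_0$, so that $\Delta=1$. For $0\le x\le\pi/2$, define
$$
h(x)=1+\min\{\rho(Z):d(Z,I)\ge x\},\qquad \sigma=h(\pi/2).
$$
The function $h$ is nondecreasing, and $h\ge1$ by (9). Every critical point $F\ne I$ of a mode $m$ satisfies
$$
\Psi_m(F)\ge1+\rho(F)\ge h(d(F,I)).\tag{14}
$$
Applied to the nominal mode, this gives $s_1\ge\sigma$. We will bound $\sigma$ from below.

For each mode fix points as in (4), with $F_0$ nearest to $I$, and put $d_m=d(F_0,I)$. The set
$$
\mathcal B=\{\min(d_m,\pi/4):d_m>0\}
$$
has at most $N$ elements. For a function $f$, write
$$
\mathcal Tf(x,b)=1+\cos^2(x-b)f(b)+\sin^2(x-b)f(\tfrac\pi2-b).
$$
We claim that, for every $x$,
$$
h(x)\ge1+\sigma\sin^2x\qquad\text{or}\qquad h(x)\ge\mathcal Th(x,b)\ \text{ for some }b\in\mathcal B.\tag{15}
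$$

To see this, choose $Z$ and $m$ with $d(Z,I)\ge x$ and $h(x)=1+\Psi_m(Z)$, and apply (4) and (14).

- If $d_m=0$, the points $F_j$ with $j\ge1$ are at distance $\pi/2$ from $I$. Since $\Psi_m(I)\ge0$, the first alternative holds.
- If $d_m\ge\pi/4$, every $\Psi_m(F_j)$ is at least $h(\pi/4)$. The second alternative holds with $b=\pi/4$.
- If $b=d_m\in(0,\pi/4)$, the second identity in (4) gives $d(F_j,I)\ge\pi/2-b$ for $j\ge1$. Therefore
$$
h(x)\ge1+h(b)+\sin^2d(Z,F_0)\,\big[h(\tfrac\pi2-b)-h(b)\big].
$$
The bracket is nonnegative, so $h(x)>h(b)$ and $x>b$. The triangle inequality gives $d(Z,F_0)\ge x-b$, and the second alternative follows.

**d) An explicit lower bound on $h$.** Define
$$
w(x)=1+3.784\sin^2x=2.892-1.892\cos2x,\qquad y(x)=2.7924-0.86\cos2x.
$$
Let $u=\min\{w,y\}$ on $[0,\pi/2)$, and $u(\pi/2)=3.784$. Then $1\le u<4$ and $u\le w$. We show that
$$
\mathcal Tu(x,b)\ge\max\{y(x),u(x)\}\qquad\text{for }0<b\le\pi/4.\tag{16}
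$$

Put $\xi=\cos2b\ge0$ and $z=x-b$. We have $u(\pi/2-b)=y(\pi/2-b)$, and expanding $\cos(2b+2z)$ gives
$$
\mathcal Tu(x,b)-y(x)=(\sin z-0.86\sin2b\cos z)^2+\big[1+u(b)-y(b)-0.86^2(1-\xi^2)\big]\cos^2z.
$$
If $u(b)=y(b)$, the bracket is positive. If $u(b)=w(b)$, it equals $(0.6-0.86\xi)^2$. So $\mathcal Tu\ge y$, and only the comparison with $u(\pi/2)$ remains.

If $u(b)=y(b)$, then $\mathcal Tu(\pi/2,b)=3.7924+0.86\xi^2>3.784$. If $u(b)=w(b)$, then
$$
2\big[\mathcal Tu(\pi/2,b)-3.784\big]=2.752\xi^2-1.1316\xi+0.1164.
$$
This is positive because $1.1316^2<1.281<4(2.752)(0.1164)$. This proves (16).

Let $\theta=\inf h/u>0$, and suppose $\theta<1$. Then $\sigma\ge3.784\,\theta$. By (16), both alternatives in (15) give $h(x)\ge1-\theta+\theta u(x)$. Hence $h/u\ge\theta+(1-\theta)/4$, a contradiction. So $h\ge u$, and (15) and (16) now yield
$$
\sigma\ge3.784,\qquad h\ge y\ \text{ on }[\pi/4,\pi/2],\qquad h(x)\ge\min\{1+\sigma\sin^2x,\ y(x)\}.\tag{17}
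$$

Before rescaling, the first inequality says that every family has $\Delta\le s_1/3.784$. The families of paragraph b) approach $s_1/H$, so $H\ge3.784$. This completes the bounds on $\kappa$.

**e) The exact lower bound.** Put $\tau=\min\{\sigma,H\}\in[3.784,3.792]$ and $\eta_0=0.0009$. We claim that every $a\in[0,\pi/4]$ satisfies one of the following.

(A) $h(\pi/2-a)\ge\Phi(a)+\eta_0$.

(B) There is $b\in\mathcal B$ with $\cos2b>0.09$ and $1+\tau\sin^2b<2.72$, such that
$$
h(\tfrac\pi2-a)\ge1+\sin^2(a+b)(1+\tau\sin^2b)+\cos^2(a+b)\,h(\tfrac\pi2-b).
$$

Apply (15) at $x=\pi/2-a$. The first alternative gives $h(x)\ge1+3.784\cos^2a$, and (A) follows from (13). In the second alternative, put $\xi=\cos2b$ and distinguish two cases.

If $y(b)\le1+\tau\sin^2b$, then $\xi\le0.1$ because $\tau\le3.792$. Also $h(b)\ge y(b)$ by (17). Since $\cos(2a+2b)\ge-\sin2a$,
$$
h(x)\ge\mathcal Ty(x,b)=3.7924+0.86\,\xi\cos(2a+2b)\ge3.7924-0.086\sin2a.
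$$
Then (A) follows from (12).

If $y(b)>1+\tau\sin^2b$, then $\xi>0.09$ because $\tau\ge3.784$, and so $y(b)<2.72$. Also $h(b)\ge1+\tau\sin^2b$ by (17). This gives (B).

Now let $\theta=\inf_a h(\pi/2-a)/\Phi(a)$, and suppose $\theta<1$. Since $\Phi(0)=H$, we have $\tau\ge\theta H$. By (11), both (A) and (B) give
$$
h(\pi/2-a)\ge1-\theta+\theta\Phi(a).
$$
As $\Phi<4$, this contradicts the definition of $\theta$. Therefore
$$
E(a):=h(\pi/2-a)-\Phi(a)\ge0.
$$
In particular, $\sigma=H+E(0)\ge H$ and $\tau=H$. This already proves $\Delta\le\kappa(\lambda_2+\lambda_3)$.

**f) The loss from finitely many modes.** We show that a nearly optimal sequence cannot repeat an angle early. The estimate is modeled on the proof of Mather's Lipschitz graph theorem [10]. Below, $C\ge1$ denotes absolute constants that may change from line to line.

Put $r(a,b)=L(a,b)-\Phi(a)\ge0$. Let $b_+=\frac12\arccos0.09<\pi/4$ and $g=\cos^2(\pi/4+b_+)>0$. Whenever $E(a)<\eta_0$, alternative (B) supplies $b\in\mathcal B$ with
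$$
b\le b_+,\qquad\nu(b)<2.72,\qquad E(a)\ge r(a,b)+gE(b).
$$
Let $\eta=g^{-N-2}E(0)$, and assume $\eta<\eta_0/2$. Starting from $a_0=0$, we obtain $a_1,\dots,a_{N+2}\in\mathcal B$ with
$$
E(a_k)\le\eta,\qquad r(a_{k-1},a_k)\le\eta.
$$

These angles have two further properties. First, $r(a,0)\ge\eta_0$ by (13) and $H\ge3.784$. Since $r$ is Lipschitz, there is an absolute $b_->0$ with $a_k\in[b_-,b_+]$ for $k\ge1$. Second, (17) gives
$$
\Phi(a_k)\ge2.7924-\eta>\nu(a_k)\qquad(k\ge1).\tag{18}
$$

We claim that, for $1\le k,l\le N+1$,
$$
|a_{k-1}-a_{l-1}|\le C\big(|a_k-a_l|+\sqrt\eta\big).\tag{19}
$$
Write $a=a_{k-1}$, $b=a_k$, $a'=a_{l-1}$, $b'=a_l$, and $\zeta=|b-b'|+\sqrt\eta$. The smooth function $f(z)=L(z,a_{k+1})$ satisfies $f\ge\Phi$ and $f(b)\le\Phi(b)+\eta$. By (18), it is nonincreasing on $[0,\pi/4]$. For $x\in\{a,a'\}$, define
$$
\begin{aligned}
G_x(z)&=1+\sin^2(x+z)\nu(z)+\cos^2(x+z)f(z)-\Phi(x)\\
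&=r(x,z)+\cos^2(x+z)\big(f(z)-\Phi(z)\big).
\end{aligned}
$$
The first line shows that $G_x$ and its first two derivatives are bounded by an absolute constant. The second shows that $G_x\ge0$ on $[0,\pi/4]$. Taylor's formula, with a step proportional to $\sqrt{G_x(z)}$, therefore gives
$$
|G_x'(z)|\le C\sqrt{G_x(z)}\qquad\text{on }[b_-,b_+].\tag{20}
$$

Since $G_a(b)\le2\eta$, (20) and Taylor's formula give $G_a(b')\le C\zeta^2$. Hence $f(b')-\Phi(b')\le C\zeta^2$, and so $G_{a'}(b')\le C\zeta^2$. Using (20) again,
$$
|G_a'(b')|+|G_{a'}'(b')|\le C\zeta.
$$
On the other hand, with $t=\tan(x+b')$,
$$
\frac{G_x'(b')}{\sin(x+b')\cos(x+b')}=\nu'(b')\,t+2\big(\nu(b')-f(b')\big)+\frac{f'(b')}{t}.
$$
The denominator on the left is bounded away from zero. Because $f'\le0$, the right side increases in $t$ with slope at least $H\sin2b_-$. The two values of $t$, and hence $a$ and $a'$, differ by at most $C\zeta$. This proves (19).

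As $|\mathcal B|\le N$, we have $a_k=a_l$ for some $1\le k<l\le N+1$. Applying (19) $k$ times gives
$$
b_-\le a_{l-k}=|a_0-a_{l-k}|\le(2C)^N\sqrt\eta .
$$
Thus in all cases $\eta\ge\min\{\eta_0/2,\ b_-^2(2C)^{-2N}\}$. It follows that $E(0)\ge c_1^N$ for an absolute $c_1\in(0,1)$.

Finally, $s_1\ge\sigma\ge H+c_1^N$. Undoing the rescaling,
$$
\frac{\Delta}{\lambda_2+\lambda_3}\le\frac{2}{H+c_1^N}\le\kappa-c^N
$$
for an absolute $c>0$. This proves part 1. The last assertion of the proposition follows from parts 1 and 2 and Proposition 1. ∎

### C. Proof for Proposition 3

Paragraphs c)–f) use only the following facts about the compact manifold:

- it has a metric $d\le\pi/2$ for which (4) holds, with any finite number of points $F_j$;
- $\Psi_0$ has a critical point at distance $\pi/2$ from the target, whose value is denoted by $s_1$.

We verify these facts and adapt the chains.

**a) Spheres.** Let $d$ be half of the angle. An affine function satisfies (4) with two antipodal critical points, and $s_1=2$. On a great circle through $r$, parametrized by the half angle $x$, we have $\Psi_0=2\sin^2x$. The restriction of (6) to its circle is
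$$
\frac{s_v}{s}\big[\nu_k\cos^2(x-x_k)+\phi_k\sin^2(x-x_k)\big],\tag{21}
$$
which is affine in $(\cos2x,\sin2x)$. Take $s_v=2$, and extend (21) affinely so that it is independent of the other coordinates. For $\nu_k\ne\phi_k$, its only critical points are the two on the circle. The construction of Appendix B then applies.

**b) Upper bound on $\mathsf{SO}(n)$.** Lift $Z$ to $q\in\mathsf{Spin}(n)$ in the Clifford algebra generated by $\mathbf e_1,\dots,\mathbf e_n$, with the monomials $\mathbf e_S$ orthonormal. Multiplication by elements of $\mathsf{Spin}(n)$ is isometric, so $d=\arccos|\langle q,q'\rangle|$ is a bi-invariant metric on $\mathsf{SO}(n)$.

For $|S|$ even, $\mathbf e_S$ lifts the diagonal sign matrix $D_S$ whose negative entries are indexed by $S$. Writing $q=\sum_Sq_S\mathbf e_S$, we get
$$
Z_{ii}=\langle q\mathbf e_i,\mathbf e_iq\rangle=\sum_Sq_S^2\,(D_S)_{ii},\qquad\sum_Sq_S^2=1.
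$$
This is (4) for a diagonal coefficient matrix. The general case follows from the signed singular value decomposition and bi-invariance. The critical point $D_{\{n-1,n\}}$ of $\Psi_0$ is at distance $\pi/2$ from $I$, and has value $s_1=2(\lambda_{n-1}+\lambda_n)$.

**c) Construction on $\mathsf{SO}(n)$.** Let $\Lambda$ be positive semidefinite with rank at least $n-1$. Every critical point $Z$ of $\operatorname{tr}(\Lambda Z)$ is symmetric and commutes with $\Lambda$. Indeed, $\Lambda Z$ is symmetric, so $Z^{\mathsf T}\Lambda^2Z=\Lambda^2$. Thus $Z$ commutes with $\Lambda$, and $\Lambda(Z-Z^{\mathsf T})=0$. A skew-symmetric matrix of rank at most one is zero.

It follows that each undesired critical point of $\Psi_0$ equals some $D_S$ in a suitable eigenbasis of the weight matrix, and that these points form a compact set. Choose distinct $i,j\in S$. Replacing the $(i,j)$ block of $D_S$ by the rotation through $2x$ defines a circle, on which
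$$
\Psi_0=c_S+s_v\sin^2x,\qquad c_S\ge0,\qquad s_v=2(\lambda_i+\lambda_j)\ge s_1.
$$
In (21), substitute $\cos2x=(Z_{ii}+Z_{jj})/2$ and $\sin2x=(Z_{ji}-Z_{ij})/2$. Then add $c_S$ and the penalty
$$
M\sum_{l\ne i,j}\big(1-(D_S)_{ll}Z_{ll}\big).
$$

For $\nu_k\ne\phi_k$, the result has the form $\mathrm{const}-\operatorname{tr}(\Lambda W^{\mathsf T}Z)$. Here $W$ lies on the circle, and $\Lambda$ is diagonal, with a common entry $t>0$ at $i,j$ and the entry $M>t$ elsewhere. At a critical point, $W^{\mathsf T}Z$ is symmetric and block diagonal, so the penalty is either zero or at least $2M$.

If the penalty is zero, the point is one of the two critical points on the circle, and the differences in Section IV-B are unchanged. Otherwise its excess is above $\delta$ once $M$ is large. The covering argument in paragraph b) of Appendix B completes the proof. ∎
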